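\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sob}{\mathbf{W}^{1,1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}

\title{The Exact Distance to Stationarity of Reflecting Coupled Brownian Motions, with Sharp Rates for the Shortest Remaining Processing Time Scaling Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
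Reflecting coupled Brownian motions (RCBM) $(W_t(a),\,a,t\ge0)$ are reflecting Brownian motions that share one driving noise and have drifts $-\mu(a)$. They describe the heavy traffic limit of shortest remaining processing time (SRPT) queues with heavy tailed processing times. Jin, Pena and Puha (2025) proved that $W_t(\cdot)$ converges in distribution to a maximum process $M_*(\cdot)$. We compute the total variation distance between these two random functions exactly. The formula holds at every time $t>0$ and for every bounded deterministic initial condition when $\mu(\infty)>0$. On bounded intervals of $a$ it holds without the restrictions of boundedness and $\mu(\infty)>0$. The distance depends on the initial condition only through the initial workload, is smallest for the empty state, and is of exact order $\tau^{-3/2}e^{-\tau/2}$ in normalized time $\tau$. The queue length of the SRPT scaling limit converges strictly faster. For tail index $p+1>2$, and under an exponential moment condition on the initial state, its total variation and Wasserstein distances to stationarity, divided by $\tau^{-3/2-1/p}e^{-\tau/2}$, converge to limits that we identify. The limits are positive unless an explicit functional of the initial workload vanishes. We also show that the integrability condition of Jin, Pena and Puha on $\mu$ is necessary for a finite stationary total mass, and that convergence of its higher moments requires no further condition on $\mu$.
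\end{abstract}

\noindent\textbf{Keywords:} Coupled Brownian Motions, Shortest Remaining Processing Time Queue, Total Variation Distance, Rate of Convergence, Concave Majorant.

\section{Introduction}

Fix a standard Brownian motion $B$, a constant $\sigma>0$, and a continuous, strictly decreasing drift function $\mu:(0,\infty)\to(0,\infty)$ with $\mu(0+)=\infty$. Write $\mu(\infty)\ge 0$ for its limit at infinity. For $a\in(0,\infty]$ set
\begin{equation}\label{eq:X}
X_t(a)=\sigma B_t-\mu(a)t,\qquad M_*(a)=\sup_{t\ge0}X_t(a),
\end{equation}
and put $X_t(0)=M_*(0)=0$. Reflecting each process $w(a)+X_\cdot(a)$ at zero, where $w$ is a nondecreasing initial condition, produces the \emph{reflecting coupled Brownian motions} (RCBM) $W^w_t(a)$. In this paper we determine how far the random function $W_t^w(\cdot)$ is from the \emph{maximum process} $M_*(\cdot)$.

The question comes from queueing. Banerjee, Budhiraja and Puha \cite{BBP} showed that RCBM with $\mu(a)=\kappa+\lambda a^{-p}$ give the heavy traffic limit of a shortest remaining processing time (SRPT) queue whose processing times have a regularly varying tail of index $p+1>2$. There $W_t^w(a)$ is the work in jobs of size at most $a$, and the queue length is $Z_t^w=\int_0^\infty W_t^w(a)a^{-2}\,da$. Jin, Pena and Puha \cite{JPP} introduced the general model. Their main convergence theorem \cite[Theorem 3.1]{JPP} says that, for suitably integrable $w$, $W_t^w(\cdot)$ converges in distribution to $M_*(\cdot)$. The associated measure valued process also converges, provided that
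\begin{equation}\label{eq:m}
m:=\frac{\sigma^2}{2}\int_0^\infty\frac{da}{a^2\mu(a)}
\end{equation}
is finite. They further obtained the finite dimensional distributions of $M_*(\cdot)$ and convergence of moments. No rate of convergence is given there.

Our first main result, Theorem \ref{thm:exact}, replaces weak convergence by an identity. If $\mu(\infty)>0$ and $w$ is deterministic and bounded, then for every $t>0$,
\begin{equation}\label{eq:intro}
\dtv\big(W_t^w(\cdot),M_*(\cdot)\big)=\Delta\left(\frac{\mu(\infty)^2t}{\sigma^2},\frac{\mu(\infty)w(\infty)}{\sigma^2}\right),
\end{equation}
where $\Delta$ is the explicit function in \eqref{eq:Delta}. The shapes of $w$ and $\mu$ play no role. We obtain \eqref{eq:intro} by finding the Lebesgue decomposition of the time $t$ law with respect to the stationary law. From it we deduce the exact asymptotics of the distance, and the exact set of initial laws from which it tends to zero (Corollaries \ref{cor:Delta} and \ref{cor:domain}). In Theorem \ref{thm:mass} we show that $m<\infty$ is necessary for a finite stationary total mass, and we remove the additional conditions on $\mu$ used for higher moments in \cite[Theorem 3.2]{JPP}.

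Our second main result, Theorem \ref{thm:queue}, concerns the queue length of the SRPT scaling limit. With $\tau=\kappa^2t/\sigma^2$, the distance \eqref{eq:intro} is of order $\tau^{-3/2}e^{-\tau/2}$ for every $p$. The queue length is closer to stationarity by a factor $\tau^{-1/p}$. Under an exponential moment condition on $w$, we find the term of order $\tau^{-3/2-1/p}e^{-\tau/2}$ in its law, with an error of smaller order in total variation. No coupling of the full states can give this rate, because \eqref{eq:intro} is a lower bound for the probability that the states differ. The proof rests instead on a smoothness estimate for conditional densities of the queue length.

The closest earlier work on rates that we know is that of Glynn and Wang \cite{GW}, who obtained asymptotics and bounds for the total variation distance of a single reflecting Brownian motion. Its transient moments were studied in \cite{AW}. Upper bounds for reflecting Brownian motions in a finite dimensional orthant appear in \cite{BB,BC}. Coupling at the empty state, as in \cite{LMT} and in the proof of \cite[Theorem 3.1]{JPP}, also yields upper bounds for RCBM, so the contribution of \eqref{eq:intro} is the exact value. Stationary joint laws of finitely many queues with a common input are studied in \cite{DDR,LM}, and \cite{DDR} does this by splitting at the maximum. We use two classical tools: Denisov's decomposition \cite{Den}, which we combine with Girsanov's theorem as Pitman and Ross do \cite[proof of Proposition 17]{PR}, and the Poisson description of the Brownian concave majorant due to Groeneboom \cite{Gro} (see also Pitman \cite{Pit}).

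Section \ref{sec:model} defines the model. Section \ref{sec:main} states the results for general drift functions, and Section \ref{sec:srpt} those for the SRPT scaling limit. Section \ref{sec:proofs} contains the proofs.

\subsection{Notation}

We write $\R_+=[0,\infty)$ and $x^+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_s(z)=s^{-1/2}\phi(z/\sqrt s)$. For random elements $U,V$ of the same space, $\dtv(U,V)=\sup_A|\P(U\in A)-\P(V\in A)|$. For real random variables, $d_{\mathrm W}(U,V)=\int|\P(U>z)-\P(V>z)|\,dz$ is the Wasserstein distance of order one. Continuous functions on $\R_+$ carry the topology of locally uniform convergence, and finite measures on $\R_+$ the weak topology. The norm of $L^1(\R)$ is $\|\cdot\|_1$. We let $\Sob$ be the separable Banach space of absolutely continuous $f:\R\to\R$ with $\|f\|_{1,1}:=\|f\|_1+\|f'\|_1<\infty$. The letter $C$ denotes a finite constant that may change from line to line.

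\section{Reflecting Coupled Brownian Motions}\label{sec:model}

Let $\cJ$ be the set of continuous, nondecreasing random functions $w:\R_+\to\R_+$ with $w(0)=0$ that are independent of $B$. We impose no integrability, and $w(\infty):=\lim_{a\to\infty}w(a)$ may be infinite. Thus $\cJ$ contains the initial conditions of \cite{JPP}. It also contains an independent copy of $M_*(\cdot)$ \cite[Lemma 5.2]{JPP}. For $w\in\cJ$ and $a\in[0,\infty]$, the Skorokhod reflection of $w(a)+X_\cdot(a)$ is
\begin{equation}\label{eq:W}
W_t^w(a)=\max\Big\{w(a)+X_t(a),\ \sup_{s\le t}\big(X_t(a)-X_s(a)\big)\Big\}.
\end{equation}
This is continuous and nondecreasing in $a$, and $W_t^w(a)\to W_t^w(\infty)$ as $a\to\infty$. If $a>0$ and $\mu(a)>0$, then $M_*(a)$ is exponential with rate $2\mu(a)/\sigma^2$. If $\mu(\infty)=0$, then $M_*(\infty)=\infty$ almost surely.

To a continuous nondecreasing $f$ with $f(0)=0$ we associate the measure $\zeta_f(da)=a^{-1}df(a)$ on $(0,\infty)$. By Tonelli's theorem,
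\begin{equation}\label{eq:zeta}
\zeta_f([0,a])=\int_0^a\frac{f(x)}{x^2}\,dx+\frac{f(a)}a,\qquad \zeta_f(\R_+)=\int_0^\infty\frac{f(x)}{x^2}\,dx .
\end{equation}
Conversely, $f(a)=\int_{[0,a]}x\,\zeta_f(dx)$, so $f$ and $\zeta_f$ are measurable functions of each other. The measure valued process of \cite{JPP} is $\cZ_t^w=\zeta_{W_t^w}$, and its stationary version is $\cM_*=\zeta_{M_*}$. Their total masses are $Z_t^w$ and $Z_*$. Note that $\E[Z_*]=m$.

We use the following form of the usual time reversal. Let $M_t(a)=\sup_{s\le t}X_s(a)$ and $D_t(a)=M_t(a)-X_t(a)$. The function $D_t(\cdot)$ is continuous and nonincreasing on $(0,\infty]$.

\begin{prop}\label{prop:rev}
For $w\in\cJ$ and $t\ge0$,
\[
W_t^w(\cdot)\eqd V_t^w(\cdot):=M_t(\cdot)+\big(w(\cdot)-D_t(\cdot)\big)^+ .
\]
If $w\eqd M_*$, then $W_t^w(\cdot)\eqd M_*(\cdot)$.
\end{prop}

\begin{proof}
Replace $(B_s)_{s\le t}$ in \eqref{eq:W} by the Brownian motion $(B_t-B_{t-s})_{s\le t}$. The result is $\max\{w+X_t,M_t\}=V_t^w$. For the second claim, note that $M_*=\max\{w+X_t,M_t\}$ when $w=\sup_{s\ge0}(X_{t+s}-X_t)$, and that this $w$ is a copy of $M_*$ independent of $(B_s)_{s\le t}$.
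\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The Distance to the Maximum Process}

For $u,s>0$ and $y\ge0$, define
\begin{align}
g(u)&=\frac2u\int_0^\infty z\,\phi_u(z+u)\,dz=\frac{2\phi(\sqrt u)}{\sqrt u}-2\Phi(-\sqrt u),\label{eq:g}\\
h_y(s)&=\frac1s\int_y^\infty z\,\phi_s(z-s)\,dz=\Phi\Big(\frac{s-y}{\sqrt s}\Big)+\frac1{\sqrt s}\,\phi\Big(\frac{s-y}{\sqrt s}\Big),\label{eq:h}
\end{align}
and set $h_y(s)=0$ for $s\le0$. The function $g$ is a probability density on $(0,\infty)$. Let
\begin{equation}\label{eq:Delta}
\Delta(\tau,y)=\int_0^\infty\big(1-h_y(\tau-u)\big)^+g(u)\,du,\qquad \tau>0,\ y\ge0 .
\end{equation}
For $a\in(0,\infty]$, let $P_{t,a}^w$ and $\pi_a$ be the laws of the restrictions of $W_t^w(\cdot)$ and $M_*(\cdot)$ to $[0,a]\cap\R_+$, and let $d_a(t,w)$ be the total variation distance between them. Thus $d_\infty(t,w)$ is the left side of \eqref{eq:intro}. Fix a sequence $a_n$ increasing strictly to $a$ and, for nondecreasing $f$ with $f(a)<\infty$, put
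\[
A_a(f)=\limsup_{n\to\infty}\frac{f(a)-f(a_n)}{\mu(a_n)-\mu(a)} .
\]
We will see that $A_a(M_*)$ is the time at which $X_\cdot(a)$ attains its maximum. In queueing terms, it is the age of the current busy period for work of size at most $a$.

\begin{thm}\label{thm:exact}
Suppose that $a\in(0,\infty]$ satisfies $\mu(a)>0$, and that $w\in\cJ$ is deterministic with $w(a)<\infty$. For $t>0$, put $\tau=\mu(a)^2t/\sigma^2$ and $y=\mu(a)w(a)/\sigma^2$.
\begin{itemize}
\item[(i)] The part of $P^w_{t,a}$ that is absolutely continuous with respect to $\pi_a$ has density
\[
f\longmapsto h_y\big(\tau-\mu(a)^2A_a(f)/\sigma^2\big).
\]
The singular part has mass $\P(D_t(a)<w(a))$.
\item[(ii)] $d_a(t,w)=\Delta(\tau,y)$.
\item[(iii)] If $a=\infty$, $m<\infty$ and $Z_0^w<\infty$, then also $\dtv(\cZ_t^w,\cM_*)=\Delta(\tau,y)$.
\end{itemize}
\end{thm}

Theorem \ref{thm:exact} and the next two corollaries are proved in Section \ref{sec:pfexact}.

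\begin{cor}\label{cor:Delta}
For each $\tau>0$, $\Delta(\tau,\cdot)$ is strictly increasing, and
\begin{align}
\Delta(\tau,0)&=2(1+\tau)\Phi(-\sqrt\tau)-2\sqrt\tau\,\phi(\sqrt\tau),\label{eq:D0}\\
\Delta(\tau,y)&=\Phi\Big(\frac{y-\tau}{\sqrt\tau}\Big)-e^{2y}\Phi\Big(\frac{-y-\tau}{\sqrt\tau}\Big)\le\sqrt{\frac2\pi}\,\frac{ye^{y}}{\tau^{3/2}}\,e^{-\tau/2},\qquad y\ge1.\label{eq:D1}
\end{align}
For each $y\ge0$, $\Delta(\tau,y)\sim c(y)\sqrt{2/\pi}\,\tau^{-3/2}e^{-\tau/2}$ as $\tau\to\infty$, where
\[
c(y)=2+\int_0^\infty(1-h_y(s))^+e^{s/2}\,ds\in[2,e]\quad\text{for }y<1,\qquad c(y)=ye^y\quad\text{for }y\ge1 .
\]
\end{cor}

In particular, when $\mu(\infty)>0$, the empty state is at every time $t>0$ the unique deterministic initial condition that minimizes the distance to stationarity. For random initial conditions we have the following.

\begin{cor}\label{cor:domain}
Suppose $w\in\cJ$.
\begin{itemize}
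\item[(i)] For $a\in(0,\infty)$, $d_a(t,w)\le\E\big[\Delta\big(\mu(a)^2t/\sigma^2,\mu(a)w(a)/\sigma^2\big)\big]\to0$ as $t\to\infty$.
\item[(ii)] If $\mu(\infty)>0$, then $\lim_{t\to\infty}d_\infty(t,w)=\P(w(\infty)=\infty)$.
\item[(iii)] If $\mu(\infty)=0$ and $w(\infty)<\infty$ almost surely, then $d_\infty(t,w)=1$ for all $t$.
\end{itemize}
\end{cor}

\subsection{The Total Mass}

The next result holds whether or not $\mu(\infty)$ is positive. It is proved in Section \ref{sec:pfmass}.

\begin{thm}\label{thm:mass}
Suppose $w\in\cJ$ and $\gamma\ge1$.
\begin{itemize}
\item[(i)] If $m=\infty$, then $Z_*=\infty$ almost surely and $Z_t^w\to\infty$ in probability.
\item[(ii)] If $m<\infty$, then $\E[Z_*^\gamma]\le\Gamma(\gamma+1)m^\gamma$. If in addition $Z_0^w<\infty$ almost surely, then $(W_t^w(\cdot),\cZ_t^w)$ converges in distribution to $(M_*(\cdot),\cM_*)$. If moreover $\E[(Z_0^w)^\gamma]<\infty$, then $\E[(Z_t^w)^\gamma]\to\E[Z_*^\gamma]$.
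\end{itemize}
\end{thm}

\section{Application to SRPT Queues}\label{sec:srpt}

\subsection{The Scaling Limit for Heavy Tails}

An SRPT server always works on the job with the least remaining processing time. The state of the queue is the measure with a unit atom at each remaining processing time. Suppose that the tail of the processing time distribution is regularly varying with exponent $-(p+1)$, where $p>1$. Under the heavy traffic and initial conditions of \cite[Theorem 3]{BBP}, the suitably rescaled state converges to $(\cZ_t^w,t\ge0)$ with
\begin{equation}\label{eq:srpt}
\mu(a)=\kappa+\lambda a^{-p}.
\end{equation}
Here $\lambda>0$ is the limiting arrival rate, $\kappa$ is the limiting scaled spare capacity, and $\sigma^2$ is the variance parameter of the workload; see also \cite[Section 4]{JPP}. In this section $\mu$ is given by \eqref{eq:srpt} with $\kappa>0$ and $p>1$, and all statements concern the limit process. Since $m<\infty$, Theorems \ref{thm:exact} and \ref{thm:mass} give the following.

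\begin{cor}\label{cor:srpt}
If $w\in\cJ$ is deterministic with $w(\infty)<\infty$ and $Z_0^w<\infty$, then
\[
\dtv(\cZ_t^w,\cM_*)=\Delta\big(\kappa^2t/\sigma^2,\ \kappa w(\infty)/\sigma^2\big),\qquad t>0 .
\]
For every $\gamma\ge1$ and every $w\in\cJ$ with $\E[(Z_0^w)^\gamma]<\infty$, we have $\E[(Z_t^w)^\gamma]\to\E[Z_*^\gamma]<\infty$.
\end{cor}

The second statement removes the restriction $\gamma<1/(2-p)$ imposed for $p<2$ in \cite[Corollary 4.6]{JPP}.

\subsection{The Rate of Convergence of the Queue Length}

The distance in Corollary \ref{cor:srpt} does not depend on $p$, but the distance for the queue length does. Let
\[
z_0=\frac{\sigma^2}{\kappa}\Big(\frac\kappa\lambda\Big)^{1/p},\qquad
\varepsilon(\tau)=\sqrt{\frac2\pi}\,\Gamma\Big(1+\frac1p\Big)\,\tau^{-3/2-1/p}\,e^{-\tau/2},
\]
and let $\psi(s)=\frac{p}{p+1}(s-1)^{1+1/p}$ for $s\ge1$.

\begin{thm}\label{thm:queue}
There is a probability density $\hat f\in\Sob$, supported in $\R_+$, such that
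\begin{equation}\label{eq:fhat}
\int_0^\infty e^{-\xi z}\hat f(z)\,dz=\exp\bigg\{-\int_1^\infty\bigg(\frac1{\sqrt{s^2-1}}-\frac1{\sqrt{s^2-1+2\xi\psi(s)}}\bigg)ds\bigg\},\qquad\xi\ge0 .
\end{equation}
Let $w\in\cJ$ and $y=\kappa w(\infty)/\sigma^2$, and suppose that
\begin{equation}\label{eq:mom}
\E\big[(1+Z_0^w)e^{\theta y}\big]<\infty\quad\text{for some }\theta>1 .
\end{equation}
Put $\beta_w=\E[(1-y)e^y]$ and $\tau=\kappa^2t/\sigma^2$. Then, as $t\to\infty$, uniformly over Borel sets $A\subseteq\R$,
\begin{equation}\label{eq:profile}
\P(Z_t^w/z_0\in A)-\P(Z_*/z_0\in A)=\varepsilon(\tau)\Big(\beta_w\int_A\hat f'(z)\,dz+o(1)\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:three}
\frac{\dtv(Z_t^w,Z_*)}{\varepsilon(\tau)}\to\frac{|\beta_w|\,\|\hat f'\|_1}{2},\qquad
\frac{d_{\mathrm W}(Z_t^w,Z_*)}{\varepsilon(\tau)}\to z_0|\beta_w|,\qquad
\frac{\E[Z_*]-\E[Z_t^w]}{\varepsilon(\tau)}\to z_0\beta_w .
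\end{equation}
\end{thm}

The proof is given in Section \ref{sec:pfqueue}.

\begin{rem}
Condition \eqref{eq:mom} holds for every deterministic initial condition with finite workload and finite queue length. Since $\|\hat f'\|_1>0$, the order $\varepsilon(\tau)$ is then exact unless $w(\infty)=\sigma^2/\kappa$. At that workload the three quantities in \eqref{eq:three} have limit zero, and we do not determine the true order. So the empty state is the best deterministic start for the full state, but not for the queue length. The factor $(1-y)e^y$ also occurs in the transient analysis of a single reflecting Brownian motion \cite{AW,GW}.
\end{rem}

\begin{rem}
The mean and variance of $Z_*$ were found in \cite[Corollary 4.3]{JPP}. Its whole law is a direct consequence of Groeneboom's theorem: by \eqref{eq:expformula} below, $Z_*$ is infinitely divisible, and the Laplace transform of $Z_*/z_0$ is the right side of \eqref{eq:fhat} with $s^2-1$ replaced by $s^2$ in both places.
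\end{rem}

\section{Proofs}\label{sec:proofs}

For $c>0$, the process $(c/\sigma^2)X_{\sigma^2t/c^2}(a)$ has the form \eqref{eq:X} with $\sigma=1$ and drift function $\mu/c$. We use this scaling in Sections \ref{sec:pfexact} and \ref{sec:pfqueue}.

\subsection{Two Lemmas on Brownian Motion with Drift}

For $\nu>0$ let $X_t^\nu=B_t-\nu t$, $M_t^\nu=\sup_{s\le t}X_s^\nu$ and $D_t^\nu=M_t^\nu-X_t^\nu$. Let $G_t^\nu$ be the almost surely unique time at which $X^\nu$ attains its maximum on $[0,t]$. The \emph{pre-maximum path} is $\omega_t^\nu=(B_s,\,s\le G_t^\nu)$, and the \emph{post-maximum path} is $(B_{G_t^\nu+s}-B_{G_t^\nu},\,s\le t-G_t^\nu)$. A path is understood to include its length. We write $M_*^\nu$, $G_*^\nu$ and $\omega_*^\nu$ for the same objects on $[0,\infty)$. Then $G_t^\nu\le G_*^\nu$, and $\omega_t^\nu=\omega_*^\nu$ for $t\ge G_*^\nu$. Since $X_s^{\nu'}=X_s^\nu-(\nu'-\nu)s$, we have, for finite $t$ and for $t=*$,
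\begin{equation}\label{eq:order}
\max_{s\le G_t^\nu}X_s^{\nu'}=
\begin{cases}M_t^{\nu'},&\nu'\ge\nu,\\ X^{\nu'}_{G_t^\nu},&\nu'\le\nu.\end{cases}
\end{equation}

Denisov's decomposition \cite{Den} (see also \cite[Proposition 9]{PR}) is the following statement. For a standard Brownian motion $X$ on $[0,t]$, the time $G$ of the maximum has density $1/(\pi\sqrt{u(t-u)})$. Given $G=u$, the paths $(X_G-X_{G-s})_{s\le u}$ and $(X_G-X_{G+s})_{s\le t-u}$ are independent Brownian meanders of lengths $u$ and $t-u$. The endpoint of a meander of length $s$ has density $(z/s)e^{-z^2/(2s)}$, $z>0$.

\begin{lem}\label{lem:split}
Let $\nu,t>0$. The pre-maximum and post-maximum paths are conditionally independent given $G_t^\nu$. The variable $\nu^2G_*^\nu$ has density $g$. For $x\ge0$ and measurable $F\ge0$,
\begin{equation}\label{eq:split}
\E\big[F(\omega_t^\nu);\,D_t^\nu\ge x\big]=\E\big[F(\omega_*^\nu)\,h_{\nu x}\big(\nu^2(t-G_*^\nu)\big)\big].
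\end{equation}
In particular, for almost every $u<t$, the law of $\omega_t^\nu$ given $G_t^\nu=u$ is that of $\omega_*^\nu$ given $G_*^\nu=u$.
\end{lem}

\begin{proof}
By scaling we may take $\nu=1$, and we drop the superscript. With respect to Wiener measure, the law of $X$ on $[0,t]$ has density
\[
e^{-X_t-t/2}=e^{-M_t-G_t/2}\cdot e^{D_t-(t-G_t)/2}.
\]
The first factor depends only on the pre-maximum path and the second only on the post-maximum path. Hence the conditional independence in Denisov's decomposition is preserved.

Let $N_u(F)$ be the conditional expectation of $F(\omega_t)e^{-M_t-u/2}$ given $G_t=u$ when $X$ has no drift. It is an expectation for a meander of length $u$, so it does not depend on $t$. Since $\int_x^\infty(z/s)e^{-z^2/(2s)}e^{z-s/2}dz=\sqrt{2\pi s}\,h_x(s)$, we obtain
\begin{equation}\label{eq:den}
\E[F(\omega_t);\,D_t\ge x]=\int_0^t\sqrt{\frac2{\pi u}}\,N_u(F)\,h_x(t-u)\,du .
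\end{equation}
Take $x=0$, take $F$ bounded and vanishing on paths longer than some constant, and let $t\to\infty$. As $h_0(s)\to1$ when $s\to\infty$,
\[
\E[F(\omega_*)]=\int_0^\infty\sqrt{\frac2{\pi u}}\,N_u(F)\,du .
\]
This extends to all $F\ge0$ by monotone convergence, and comparison with \eqref{eq:den} gives \eqref{eq:split}. Finally, $N_u(1)=\int_0^\infty(z/u)e^{-(z+u)^2/(2u)}dz$, so that $\sqrt{2/(\pi u)}\,N_u(1)=g(u)$.
\end{proof}

Set $\alpha_t(\nu)=\sqrt{2/\pi}\,t^{-3/2}e^{-\nu^2t/2}$.

\begin{lem}\label{lem:kill}
For $\nu\ge1$, $t,b>0$ and $x\ge0$,
\[
\frac{\P(D_t^\nu<b,\ X_t^\nu>x-b)}{\alpha_t(\nu)}\le be^{\nu b}(1+x)e^{-x}.
\]
For fixed $b$, the left side tends to $be^b(1+x_0)e^{-x_0}$ as $(t,\nu,x)\to(\infty,1,x_0)$. When $x=0$, the event is $\{D_t^\nu<b\}$.
\end{lem}

\begin{proof}
The last claim holds because $D_t^\nu\ge-X_t^\nu$. By time reversal, the numerator is the probability that $b+X^\nu$ stays positive on $[0,t]$ and ends above $x$. By the reflection principle and Girsanov's theorem, this is
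\begin{equation}\label{eq:killed}
e^{\nu b-\nu^2t/2}\int_x^\infty\big(\phi_t(z-b)-\phi_t(z+b)\big)e^{-\nu z}\,dz .
\end{equation}
The difference in the integrand equals $\phi_t(z-b)(1-e^{-2bz/t})$. It is at most $\sqrt{2/\pi}\,bz\,t^{-3/2}$, and is asymptotic to this bound as $t\to\infty$. Now use $\int_x^\infty ze^{-z}dz=(1+x)e^{-x}$ and dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact} and Corollaries \ref{cor:Delta} and \ref{cor:domain}}\label{sec:pfexact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By scaling, assume that $\sigma=\mu(a)=1$, so that $\tau=t$ and $y=w(a)$. All functions are restricted to $[0,a]$.

We first show that the time of the maximum can be read from the state. For $b\in(0,a)$, evaluating each of $X^1$ and $X^{\mu(b)}$ at the maximizer of the other gives
\[
G_*^{\mu(b)}\le\frac{M_*(a)-M_*(b)}{\mu(b)-1}\le G_*^1 .
\]
Hence $M_*(a_n)\to M_*(a)$, and the sequence $G_*^{\mu(a_n)}$ is bounded. Each of its limit points maximizes $X^1$ and therefore equals $G_*^1$. Thus
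\begin{equation}\label{eq:age}
A_a(M_*)=G_*^1\quad\text{almost surely.}
\end{equation}

Next we split the law of $V_t^w$, which is $P_{t,a}^w$ by Proposition \ref{prop:rev}, into two parts. On $\{D_t(a)\ge y\}$ we have $D_t(b)\ge D_t(a)\ge w(a)\ge w(b)$ for all $b\in(0,a]$, so $V_t^w=M_t$. By \eqref{eq:order}, $M_t(\cdot)$ is a function of $\omega_t^1$, and $M_*(\cdot)$ is the same function of $\omega_*^1$. So \eqref{eq:split} and \eqref{eq:age} give, for $F\ge0$,
\[
\E[F(V_t^w);\,D_t(a)\ge y]=\E\big[F(M_*)\,h_y\big(t-A_a(M_*)\big)\big].
\]

On $\{D_t(a)<y\}$, continuity gives $D_t(b)<w(b)$ for all $b$ close enough to $a$. For such $b$, $V_t^w(b)=w(b)+B_t-\mu(b)t$. Therefore $A_a(V_t^w)=t+A_a(w)$ on this event. This is a deterministic element of $[t,\infty]$, whereas $A_a$ has the density $g$ under $\pi_a$. The second part of the law is thus carried by a $\pi_a$-null set, and (i) follows.

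If the absolutely continuous part of a probability measure $P$ with respect to $\pi_a$ has density $k$, then the total variation distance between $P$ and $\pi_a$ is $\int(1-k)^+d\pi_a$. This proves (ii). In (iii) the measures are finite because $V_t^w\le M_*+w$. The distance is unchanged because $f$ and $\zeta_f$ are measurable functions of each other.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Delta}]
For $s>0$, $h_y(s)$ is strictly decreasing in $y$. Also $h_y(0+)=0$ for $y>0$, and $g>0$. So $\Delta(\tau,\cdot)$ is strictly increasing. From \eqref{eq:h},
\begin{equation}\label{eq:hprime}
h_y'(s)=\frac{y^2+(y-1)s}{2s^{5/2}}\,\phi\Big(\frac{s-y}{\sqrt s}\Big),\qquad\lim_{s\to\infty}h_y(s)=1 .
\end{equation}

If $y\ge1$, then $h_y$ is increasing, so $h_y\le1$. By \eqref{eq:split},
\[
\Delta(\tau,y)=1-\E[h_y(\tau-G_*^1)]=\P(D_\tau^1<y).
\]
Evaluating \eqref{eq:killed} gives the formula in \eqref{eq:D1}. Lemma \ref{lem:kill} gives the bound and the asymptotics.

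If $y<1$, then \eqref{eq:hprime} shows that $h_y(s)>1$ for $s>s_y:=y^2/(1-y)$. For $\tau>s_y$ it follows that
\[
\Delta(\tau,y)=\int_\tau^\infty g(u)\,du+\int_0^{s_y}(1-h_y(s))^+g(\tau-s)\,ds .
\]
For $y=0$ only the first integral remains. It equals the right side of \eqref{eq:D0}, which has derivative $-g(\tau)$ and vanishes at infinity. Next,
\[
g(u)=\frac{2e^{-u/2}}u\int_0^\infty ze^{-z}\phi_u(z)\,dz\sim\alpha_u(1)\qquad\text{as }u\to\infty .
\]
So the first integral is asymptotic to $2\alpha_\tau(1)$, and $g(\tau-s)/\alpha_\tau(1)\to e^{s/2}$ uniformly on $[0,s_y]$. This gives $c(y)$. Monotonicity in $y$ gives $c(y)\le c(1)=e$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:domain}]
Condition on $w$, and use the convexity of the total variation distance, Theorem \ref{thm:exact} and bounded convergence. This proves (i) and the upper bound in (ii). By \eqref{eq:W}, $W_t^w(\cdot)$ is unbounded exactly when $w$ is. The function $M_*(\cdot)$ is almost surely bounded if $\mu(\infty)>0$ and almost surely unbounded otherwise. Testing with the set of unbounded functions gives the lower bound in (ii), and (iii).
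\end{proof}

\subsection{Proof of Theorem \ref{thm:mass}}\label{sec:pfmass}

Let $a\in(0,\infty)$. Since $D_t(a)\ge-X_t(a)\to\infty$, \eqref{eq:order} shows that almost surely $V_t^w=M_*$ on $[0,a]$ for all large $t$. In addition, $V_t^w\le M_*+w$ for all $t$.

For (i) we use the argument of Jeulin's lemma \cite{Jeu}. If $\mathbf e$ is exponential with mean one and $A$ is any event, then $\E[\mathbf e;A]\ge\int_0^\infty(\P(A)-u)^+du=\P(A)^2/2$. Applying this to each $M_*(a)$ gives $\E[Z_*;A]\ge m\,\P(A)^2/2$. If $m=\infty$, the choice $A=\{Z_*\le n\}$ forces $\P(A)=0$ for every $n$. By Fatou's lemma, the total mass of $\zeta_{V_t^w}$ then tends to infinity almost surely, and Proposition \ref{prop:rev} gives (i).

For (ii), Minkowski's integral inequality gives
\[
\E[Z_*^\gamma]^{1/\gamma}\le\int_0^\infty\E[M_*(a)^\gamma]^{1/\gamma}\,\frac{da}{a^2}=\Gamma(\gamma+1)^{1/\gamma}m .
\]
If $Z_0^w<\infty$, dominated convergence in \eqref{eq:zeta} shows that, almost surely, the distribution function and the total mass of $\zeta_{V_t^w}$ converge to those of $\cM_*$. Hence $(V_t^w,\zeta_{V_t^w})\to(M_*,\cM_*)$ almost surely. The total masses are bounded by $Z_*+Z_0^w$, so their moments of order $\gamma$ converge when $\E[(Z_0^w)^\gamma]<\infty$. Proposition \ref{prop:rev} completes the proof.\qed

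\subsection{Proof of Theorem \ref{thm:queue}}\label{sec:pfqueue}

By scaling and the substitution $a=(\lambda/\kappa)^{1/p}a'$, we may assume that $\sigma=\kappa=\lambda=1$. Then $z_0=1$, $\tau=t$ and $y=w(\infty)$. We index coordinates by $\nu=1+a^{-p}$ and write $w^\nu=w(a)$, so that $w^\nu\uparrow y$ as $\nu\downarrow1$. The measure $a^{-2}da$ becomes
\[
\rho(d\nu)=\frac1p(\nu-1)^{1/p-1}\,d\nu\quad\text{on }(1,\infty),
\]
for which $\rho((1,s])=(s-1)^{1/p}=\psi'(s)$ and $\int(s-\nu)^+\rho(d\nu)=\psi(s)$. Define
\begin{equation}\label{eq:UY}
U_t=\int_1^\infty M_t^\nu\,\rho(d\nu),\qquad Y_t^\nu=U_t+\int_1^\nu\big(w^{\nu'}-D_t^{\nu'}\big)^+\rho(d\nu'),\quad\nu\in[1,\infty].
\end{equation}
By Proposition \ref{prop:rev}, $Y_t^1=U_t\eqd Z_t^0$ and $Y_t^\infty\eqd Z_t^w$. We compare these two laws by differentiating in $\nu$, which leads to the law of $Y_t^\nu$ on the rare event $\{D_t^\nu<b\}$. We show below that this law has a smooth density and a limit whose shape depends on neither $b$ nor $w$.

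\subsubsection{Smoothness of Conditional Densities}

Groeneboom's theorem \cite{Gro} (see also \cite{Pit,PR}) states that the least concave majorant of $B$ on $[0,\infty)$ is piecewise linear, and that the lengths and slopes $(\ell_i,s_i)$ of its faces form a Poisson process on $(0,\infty)^2$ with intensity
\[
\Lambda(d\ell,ds)=(2\pi\ell)^{-1/2}e^{-s^2\ell/2}\,d\ell\,ds .
\]
In these terms $G_*^\nu=\sum_{s_i>\nu}\ell_i$ and $M_*^\nu=\sum_i\ell_i(s_i-\nu)^+$. Hence $Z_*=\sum_{s_i>1}\ell_i\psi(s_i)$, and the exponential formula for Poisson processes gives
\begin{equation}\label{eq:expformula}
\E\big[e^{rG_*^1-\xi Z_*}\big]=\exp\bigg\{\int_1^\infty\bigg(\frac1{\sqrt{s^2-2r+2\xi\psi(s)}}-\frac1s\bigg)ds\bigg\},\qquad0\le r\le\tfrac12,\ \xi\ge0 .
\end{equation}
In particular $\E[e^{G_*^1/2}]=2$. So $d\hat\P=\frac12e^{G_*^1/2}d\P$ defines a probability measure, under which $Z_*$ has the Laplace transform on the right side of \eqref{eq:fhat}.

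For $K>1$, and for finite $t$ or $t=*$, let
\[
H_t^K=\int_1^\infty\max_{s\le G_t^K}X_s^\nu\,\rho(d\nu).
\]
This is a function of $\omega_t^K$, the same one for every $t$. By \eqref{eq:order}, $H_*^K=\sum_{s_i>K}\ell_i\psi(s_i)$.

\begin{lem}\label{lem:smooth}
Let $K>1$ and $0\le r<K^2/2$. For almost every $u$, the law of $H_*^K$ given $G_*^K=u$ has a density $f_u\in\Sob$, and
\[
\E\big[e^{rG_*^K}\|f_{G_*^K}\|_{1,1}\big]<\infty .
\]
\end{lem}

\begin{proof}
Since $K^2G_*^K\eqd G_*^1$, we have $\E[e^{rG_*^K}]\le2$. Let $\P^r$ be the probability measure proportional to $e^{rG_*^K}\,d\P$. Conditional laws given $G_*^K$ are the same under $\P$ and $\P^r$. Under $\P^r$, the faces with slope greater than $K$ form a Poisson process with intensity $e^{r\ell}\Lambda$.

Consider the faces in the region $R=\{(\ell,s):\ell\le(2K)^{-4},\ s>\ell^{-1/4}\}$. Their slopes exceed $2K$. Their lengths form a Poisson process on $(0,(2K)^{-4}]$ with intensity
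\[
e^{r\ell}\,\Phi(-\ell^{1/4})\,\frac{d\ell}\ell\ \ge\ \Big(\frac12-\ell^{1/4}\Big)\frac{d\ell}\ell .
\]
So there are infinitely many of these lengths, and they accumulate only at zero. Let $L_1>L_2$ be the two largest. The void probabilities give
\begin{equation}\label{eq:L1}
\P^r(L_1<u)\le Cu^{1/2},\qquad u>0 .
\end{equation}

Let $S_1,S_2$ be the slopes of these two faces. Let $\mathcal G$ be generated by $L_1$, $L_2$ and all the other faces. Then $G_*^K$ is $\mathcal G$-measurable. Given $\mathcal G$, the slopes $S_1,S_2$ are independent, and $S_i$ has density $\sqrt{L_i}\,\phi(s\sqrt{L_i})/\Phi(-L_i^{1/4})$ on $s>L_i^{-1/4}$. This density is decreasing and $\psi'$ is increasing. Hence the conditional density of $L_i\psi(S_i)$ vanishes to the left of some point and is decreasing to the right of it. Its supremum is at most
\[
\frac{C\sqrt{L_i}}{L_i\,\psi'(L_i^{-1/4})}\le CL_i^{-1/2+1/(4p)},
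\]
because $\psi'(s)\ge(s/2)^{1/p}$ for $s\ge2$. Its distributional derivative is a finite signed measure whose total variation is twice this supremum.

Given $\mathcal G$, the variable $H_*^K$ is a constant plus $L_1\psi(S_1)+L_2\psi(S_2)$. The convolution of a finite signed measure with an $L^1$ function is in $L^1$. So the conditional density of $H_*^K$ belongs to $\Sob$ and has norm at most $1+CL_1^{-1/2+1/(4p)}$. By \eqref{eq:L1}, this bound is $\P^r$-integrable. Taking the $\Sob$-valued conditional expectation given $G_*^K$ proves the lemma.
\end{proof}

\subsubsection{Conditioning on a Long Busy Period}

The first lemma transfers estimates from the stationary regime to the event $\{D_t^\nu<b\}$.

\begin{lem}\label{lem:dom}
Let $1<\nu_0<K$ and $\nu_0^2/2<r<K^2/2$. There is a constant $C$ such that, for all $t\ge3$, $\nu\in[1,\nu_0]$, $b>0$ and measurable $F\ge0$,
\begin{gather}
\E\big[F(\omega_t^K);\ G_t^K\le t-3,\ D_t^\nu<b\big]\le C\,\alpha_t(\nu)\,be^{\nu_0b}\,\E\big[F(\omega_*^K)e^{rG_*^K}\big],\label{eq:dom}\\
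\P(G_t^K>t-3)\le Ce^{-rt}.\label{eq:late}
\end{gather}
\end{lem}

\begin{proof}
Markov's inequality and $G_t^K\le G_*^K$ give \eqref{eq:late}. For \eqref{eq:dom}, let $j\in[0,t-3]$ be an integer. On $\{j\le G_t^K<j+1\}$ we have $\omega_t^K=\omega_{j+2}^K$. On $\{D_t^\nu<b\}$ we have $\sup_{j+2\le s\le t}(X_s^\nu-X_t^\nu)<b$. The latter event is independent of $(B_s)_{s\le j+2}$. By Lemma \ref{lem:kill} and $t-j-2\ge1$, its probability is at most
\[
be^{\nu b}\alpha_{t-j-2}(\nu)\le be^{\nu_0b}(j+3)^{3/2}e^{\nu_0^2(j+2)/2}\alpha_t(\nu)\le Cbe^{\nu_0b}e^{rj}\alpha_t(\nu).
\]
The function $h_0$ is decreasing on $(0,\infty)$ by \eqref{eq:hprime}. So \eqref{eq:split} gives
\[
\E\big[F(\omega_{j+2}^K);\,j\le G_{j+2}^K<j+1\big]\le h_0(1)\,\E\big[F(\omega_*^K);\,j\le G_*^K<j+1\big].
\]
Multiply the two bounds and sum over $j$.
\end{proof}

The second lemma identifies the conditional limit. Its first step is a penalization by a function of the maximum, of the kind studied by Roynette, Vallois and Yor \cite{RVY}.

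\begin{lem}\label{lem:limit}
Fix $b,v>0$ and a deterministic $w$ with $y<\infty$. Put $\nu=1+v/t$ and
\[
Q_t[\,\cdot\,]=\E[\,\cdot\,;D_t^\nu<b]/\alpha_t(\nu).
\]
For every bounded Lipschitz function $\varphi$, $Q_t[\varphi(Y_t^\nu)]\to be^b\,\hat\E[\varphi(Z_*)]$ as $t\to\infty$.
\end{lem}

\begin{proof}
Fix $T>0$. For $t>T$, the event $\{D_t^\nu<b\}$ is the intersection of
\[
\Big\{\sup_{T\le s\le t}(X_s^\nu-X_t^\nu)<b\Big\}\quad\text{and}\quad\{X_t^\nu-X_T^\nu>D_T^\nu-b\}.
\]
Also $\alpha_{t-T}(\nu)/\alpha_t(\nu)\to e^{T/2}$ and $D_T^\nu\to D_T^1$. The Markov property, Lemma \ref{lem:kill} and bounded convergence give
\begin{equation}\label{eq:fixedT}
\lim_{t\to\infty}Q_t[\varphi(U_T)]=be^bI_T(\varphi),\qquad I_T(\varphi):=\E\big[\varphi(U_T)\,e^{T/2}(1+D_T^1)e^{-D_T^1}\big].
\end{equation}
Since $Q_t[1]\to be^b$ by Lemma \ref{lem:kill}, we have $I_T(1)=1$.

By \eqref{eq:order}, $U_T$ is a function of $\omega_T^1$, and $Z_*$ is the same function of $\omega_*^1$. For $s>0$ we have $-\partial_zh_z(s)=(z/s)\phi_s(z)e^{z-s/2}$ and $\int_0^\infty(1+z)(z/s)\phi_s(z)\,dz=\frac12+(2\pi s)^{-1/2}$. Hence \eqref{eq:split} yields
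\[
I_T(\varphi)=\E\bigg[\varphi(Z_*)\,e^{G_*^1/2}\Big(\frac12+\frac1{\sqrt{2\pi(T-G_*^1)}}\Big);\ G_*^1<T\bigg].
\]
The term $\frac12$ contributes $\hat\E[\varphi(Z_*);G_*^1<T]$. Because $I_T(1)=1$, the other term contributes at most $\hat\P(G_*^1\ge T)\sup|\varphi|$ in absolute value. Therefore $I_T(\varphi)\to\hat\E[\varphi(Z_*)]$ as $T\to\infty$.

It remains to replace $U_T$ by $Y_t^\nu$. Let $K>1$. On $\{G_t^K\le T\}$ we have $M_t^{\nu'}=M_T^{\nu'}$ for all $\nu'\ge K$, and so
\[
0\le Y_t^\nu-U_T\le(K-1)^{1/p}M_t^1+(v/t)^{1/p}y .
\]
On $\{D_t^\nu<b\}$ we have $M_t^1\le M_t^\nu+v\le X_t^\nu+b+v$. Integrating the bound of Lemma \ref{lem:kill} over $x$ then gives $Q_t[M_t^1]\le(2+v)be^{\nu b}$. Choose $\nu_0$ and $r$ as in Lemma \ref{lem:dom}. That lemma gives
\[
\limsup_{t\to\infty}Q_t\big[1_{\{G_t^K>T\}}\big]\le C_K\,\E\big[e^{rG_*^K};\,G_*^K>T\big],
\]
with $C_K$ independent of $T$. The right side tends to zero as $T\to\infty$. Consequently
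\[
\limsup_{T\to\infty}\,\limsup_{t\to\infty}Q_t\big[|\varphi(Y_t^\nu)-\varphi(U_T)|\big]\le C(K-1)^{1/p},
\]
with $C$ independent of $K$. Let $K\downarrow1$ and use \eqref{eq:fixedT}.
\end{proof}

\subsubsection{Completion of the Proof}

Fix $\nu_0\in(1,\theta)$, $K>\nu_0$ and $r\in(\nu_0^2/2,K^2/2)$. For $t\ge3$, let $\cE_t=\{G_t^K\le t-3\}$.

\medskip\noindent\emph{Step 1: bounds on densities.}
Let $w$ be deterministic with $y<\infty$, and let $\nu\in(1,\nu_0]$ and $b>0$. Split the path at $G_t^K$. By \eqref{eq:order}, for $\nu'\le K$ both $D_t^{\nu'}$ and $M_t^{\nu'}-\max_{s\le G_t^K}X_s^{\nu'}$ are functions of the post-maximum path. For $\nu'\ge K$ the second quantity is zero. So $D_t^\nu$ and $J:=Y_t^\nu-H_t^K$ are functions of the post-maximum path. By Lemmas \ref{lem:split} and \ref{lem:smooth}, the measure $\P(Y_t^\nu\in dz,\ \cE_t,\ D_t^\nu<b)/\alpha_t(\nu)$ has the density
\[
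q=q^w_{t,\nu,b}=\frac{\E\big[f_{G_t^K}(\cdot-J);\ \cE_t,\ D_t^\nu<b\big]}{\alpha_t(\nu)} .
\]
Our norms are translation invariant, so \eqref{eq:dom} and Lemma \ref{lem:smooth} give $q\in\Sob$ and
\begin{equation}\label{eq:qbounds}
\|q\|_{1,1}\le Cbe^{\nu_0b},\qquad\|q(\cdot+\eta)-q\|_{1,1}\le Cbe^{\nu_0b}\,\delta(\eta),
\end{equation}
where $C$ does not depend on $t,\nu,b,w$, and
\[
\delta(\eta)=\E\big[e^{rG_*^K}\|f_{G_*^K}(\cdot+\eta)-f_{G_*^K}\|_{1,1}\big].
\]
Translation is continuous in $\Sob$, so $\delta(\eta)\to0$ as $\eta\to0$ by dominated convergence.

\medskip\noindent\emph{Step 2: convergence of densities.}
Fix $v>0$ as well, and for large $t$ write $q_t=q^w_{t,1+v/t,b}$. By Lemma \ref{lem:limit} and \eqref{eq:late}, the measures $q_t(z)\,dz$ converge weakly to $be^b\,\hat\P(Z_*\in dz)$. Let $\chi_\eta$ be a smooth probability density supported in $[-\eta,\eta]$. The map $z\mapsto\chi_\eta(\cdot-z)$ is bounded and continuous from $\R$ to $\Sob$. Hence $q_t*\chi_\eta$ converges in $\Sob$ for each $\eta>0$. By \eqref{eq:qbounds}, $\|q_t-q_t*\chi_\eta\|_{1,1}\to0$ as $\eta\to0$, uniformly in $t$. So $q_t$ is Cauchy in $\Sob$ as $t\to\infty$. It follows that the law of $Z_*$ under $\hat\P$ has a density $\hat f\in\Sob$, which proves the first claim of the theorem, and that
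\begin{equation}\label{eq:qlimit}
q^w_{t,1+v/t,b}\to be^b\hat f\quad\text{in }\Sob .
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.}
Now let $w\in\cJ$ satisfy \eqref{eq:mom}. Set $\bar Y_t=Y_t^{\nu_0}$ on $\cE_t$ and $\bar Y_t=U_t$ otherwise. Let $F$ be continuously differentiable with bounded derivative. Since $(w^\nu-D_t^\nu)^+=\int_0^{w^\nu}1_{\{D_t^\nu<b\}}\,db$, the chain rule applied to \eqref{eq:UY} gives
\[
F(\bar Y_t)-F(U_t)=1_{\cE_t}\int_1^{\nu_0}\!\int_0^{w^\nu}F'(Y_t^\nu)\,1_{\{D_t^\nu<b\}}\,db\,\rho(d\nu).
\]
Conditioning on $w$ and taking expectations, we get
\begin{equation}\label{eq:k}
\E[F(\bar Y_t)-F(U_t)]=\int F'(z)k_t(z)\,dz,\qquad k_t:=\E\int_1^{\nu_0}\!\int_0^{w^\nu}\alpha_t(\nu)\,q^w_{t,\nu,b}\,db\,\rho(d\nu).
\end{equation}
The substitution $\nu=1+v/t$ gives
\[
\frac{k_t}{\varepsilon(t)}=\frac1{\Gamma(1/p)}\,\E\int_0^{(\nu_0-1)t}\!\int_0^{w^{1+v/t}}v^{1/p-1}e^{-v-v^2/(2t)}\,q^w_{t,1+v/t,b}\,db\,dv .
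\]
By \eqref{eq:qbounds}, the $\Sob$ norm of the integrand is at most $Cv^{1/p-1}e^{-v}be^{\nu_0b}1_{\{b\le y\}}$. This is integrable in $(v,b,w)$, by \eqref{eq:mom} and $\nu_0<\theta$. So $k_t\in\Sob$, and \eqref{eq:qlimit} and dominated convergence give
\begin{equation}\label{eq:klimit}
\frac{k_t}{\varepsilon(t)}\to\E\Big[\int_0^ybe^b\,db\Big]\hat f=(1-\beta_w)\hat f\quad\text{in }\Sob .
\end{equation}
By \eqref{eq:k}, $\P(\bar Y_t>z)-\P(U_t>z)=k_t(z)$ for almost every $z$, and the law of $\bar Y_t$ minus the law of $U_t$ is $-k_t'(z)\,dz$.

\medskip\noindent\emph{Step 4: the remainder.}
We have $0\le Y_t^\infty-\bar Y_t\le Z_0^w$. The difference is zero on $\cE_t\cap\{D_t^{\nu_0}\ge y\}$, because $D_t^\nu$ is nondecreasing in $\nu$. Since $w$ is independent of $B$, \eqref{eq:late} and Lemma \ref{lem:kill} give
\[
\P(Y_t^\infty\ne\bar Y_t)+\E[Y_t^\infty-\bar Y_t]\le\E\Big[(1+Z_0^w)\big(Ce^{-rt}+\alpha_t(\nu_0)\,ye^{\nu_0y}\big)\Big]=o(\varepsilon(t)).
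\]
Combining this with \eqref{eq:klimit}, we obtain
\begin{align}
\P(Z_t^w\in A)-\P(Z_t^0\in A)&=-\varepsilon(t)(1-\beta_w)\int_A\hat f'(z)\,dz+o(\varepsilon(t))&&\text{uniformly in }A,\label{eq:cmp1}\\
\P(Z_t^w>\cdot\,)-\P(Z_t^0>\cdot\,)&=\varepsilon(t)(1-\beta_w)\hat f+o(\varepsilon(t))&&\text{in }L^1(\R).\label{eq:cmp2}
\end{align}

\medskip\noindent\emph{Step 5: comparison with a stationary start.}
Let $w_*\in\cJ$ have the law of $M_*$. Then $w_*(\infty)$ is exponential with rate $2$, and $Z_0^{w_*}$ has all moments by Theorem \ref{thm:mass}. By H\"older's inequality, $w_*$ satisfies \eqref{eq:mom} for every $\theta\in(1,2)$. Moreover,
\[
\beta_{w_*}=\int_0^\infty2(1-x)e^{-x}\,dx=0,
\]
and $Z_t^{w_*}\eqd Z_*$ by Proposition \ref{prop:rev}. Subtracting \eqref{eq:cmp1} for $w_*$ from \eqref{eq:cmp1} for $w$ gives \eqref{eq:profile}. Since $\int\hat f'=0$, the first limit in \eqref{eq:three} follows. The same subtraction in \eqref{eq:cmp2} gives
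\[
\frac{\P(Z_*>\cdot\,)-\P(Z_t^w>\cdot\,)}{\varepsilon(t)}\to\beta_w\hat f\quad\text{in }L^1(\R).
\]
Taking the $L^1$ norm and the integral gives the other two limits in \eqref{eq:three}.\qed

\end{document}
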